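# On the worst-case rate of escape of minibatch stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke and Tung showed that minibatch stochastic gradient descent, applied to finitely many smooth convex functions that are bounded below, can go to infinity for some sequences of batches. Their estimates give $\|x_k\|^2=O(T_k)$, where $T_k$ is the sum of the first $k$ stepsizes. We study how far this can be improved for bounded, nonsummable stepsizes that satisfy a Polyak-type inequality. In every finite dimension, we prove that $\|x_k\|^2=o(T_k)$. On the other hand, for every $\eta>0$ we construct $d$ functions on $\mathbb R^d$ and a sequence of batches such that eventually $\|x_k\|^2\ge cT_k/\omega_d(T_k)^{1+\eta}$. Here $\omega_1\asymp\log$, $\omega_2\asymp\log\log$, $\omega_3\asymp\log^*,\dots$ is an inverse Ackermann hierarchy. The same growth occurs for projections onto convex sets in $\mathbb R^{d+1}$. The level in the first example is optimal to within one: in dimension $d$, one always has $\|x_k\|^2=O(T_k/\omega_{d+1}(T_k))$ along a subsequence.

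## 1 Introduction

Consider the problem of minimizing $f:=\frac1N\sum_{i=1}^Nf_i$ over a Euclidean space $X$. Throughout, the functions $f_i$ are convex, $L$-smooth and bounded below. Fix a batch size $b$. For a batch $B\subseteq\{1,\dots,N\}$ of that size, put $f_B:=\frac1b\sum_{i\in B}f_i$ and fix a lower bound $\underline\mu_B$ of $f_B$. Minibatch *stochastic gradient descent* is the iteration
$$x_{k+1}:=x_k-\gamma_k\nabla f_{B_k}(x_k).\tag{SGD}$$
We call the sequence produced by any given choice of batches a *run*, and we write $T_k:=\sum_{l<k}\gamma_l$.

Orvieto, Lacoste-Julien and Loizou [12] proposed the stepsize
$$\gamma_k:=\lambda_k\min\Big\{\frac{f_{B_k}(x_k)-\underline\mu_{B_k}}{\|\nabla f_{B_k}(x_k)\|^2},\frac{\gamma_{k-1}}{\lambda_{k-1}}\Big\},\tag{DecSPS}$$
where $(\lambda_k)$ is positive and nonincreasing, $\lambda_{-1}:=\lambda_0$ and $\gamma_{-1}>0$. We read the first quotient as $+\infty$ if the gradient vanishes.

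**Fact 1.1** ([12, Lemma 1]). *The stepsizes (DecSPS) satisfy $\min\{\frac1{2L},\frac{\gamma_{-1}}{\lambda_0}\}\lambda_k\le\gamma_k\le\frac{\gamma_{-1}}{\lambda_0}\lambda_k$.*

The convergence analysis in [12] needs a bound on the iterates. Bauschke and Tung [4] examined this requirement in three cases:

- **(C1)** Some $f_B$ has no minimizer.
- **(C2)** Every $f_B$ has a minimizer, and its lower level sets become bounded once the minimizers are removed.
- **(C3)** Every $f_B$ has a minimizer, but (C2) fails.

They work with the stepsize condition
$$0<\gamma_k\le\gamma,\qquad\gamma_k\|\nabla f_{B_k}(x_k)\|^2\le m\big(f_{B_k}(x_k)-\underline\mu_{B_k}\big),\qquad 0<m<2,\tag{1}$$
which (DecSPS) satisfies when $\lambda_0<2$.

**Fact 1.2** ([4, Theorem 3.4, Theorem 3.8 and Proposition 3.7]).

1. *In case (C1), (DecSPS) with $\lambda_0\le1$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$ has a run with $\|x_k\|\to\infty$.*
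2. *In case (C2), every run that satisfies (1) and has nonzero sampled gradients is bounded.*
3. *In all cases, (1) implies $\|x_k\|^2\le\|x_0\|^2+2DT_k$, where $D:=\max_B(f_B(0)-\underline\mu_B)$.*

Case (C3) includes relaxed projections onto unbounded convex sets [4, Section 3.3]. Their orbits are bounded for affine subspaces [1, 11] and for polyhedra [5]; see [6, 13] for extensions. Unbounded orbits for other convex sets appear in [5, Example 4.1] and [13, Section 6]. For general convex data and arbitrary batches, we know of no earlier improvement of Fact 1.2(3).

**Remark 1.3.** The order $T_k$ is critical. Suppose that $M_k$ bounds the squared distance of the first $k$ iterates to a minimizer of $f$. The error estimate of [12, Theorem 3] then contains a term of order $M_k/(k\lambda_{k-1})$. For $\lambda_k=(k+1)^{-a}$ with $0<a<1$, this is of order $M_k/T_k$. So Fact 1.2(3) just fails to make the term vanish.

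Our results use the slowly growing functions $\omega_1\asymp\log$, $\omega_2\asymp\log\log$, $\omega_3\asymp\log^*,\dots$ of Definition 2.3.

- For every $d\ge1$ and $\eta>0$, we construct an instance of (C1) in $\mathbb R^d$ on which every nonsummable stepsize rule with a prescribed upper bound has a run with $\|x_k\|^2\ge cT_k/\omega_d(T_k)^{1+\eta}$ for *all* large $k$ (Theorem 3.2).
- We obtain the same growth in case (C3), for projections in $\mathbb R^{d+1}$ with nonsummable relaxation parameters in $(0,1]$ (Theorem 3.3). Hence no inverse of a primitive recursive function can be gained over Fact 1.2(3) in all dimensions, even along a subsequence (Corollary 3.4).
- Under a condition weaker than (1), we show that $2D$ in Fact 1.2(3) can be replaced by any positive number, at the price of an additive constant. If $\dim X=d$ and $T_k\to\infty$, then a factor $\omega_{d+1}(T_k)$ is gained along a subsequence (Theorem 3.6).

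Like Fact 1.2(1), our lower bounds concern specially chosen batches. Every finite initial part of such a choice has positive probability under uniform sampling, so they constrain any bound that is to hold surely. They make no claim about typical runs.

Section 2 collects the tools. The examples are in Sections 3.1–3.3, the upper bounds are in Section 3.4, and Section 3.5 discusses their limits. We write $\mathbb N=\{0,1,\dots\}$, $x[i]$ for the $i$th coordinate of $x$, $F^{(l)}$ for the $l$th iterate of $F$, and $P_C$ and $d_C$ for the projector onto $C$ and the distance to $C$.

## 2 Preliminary results

**Fact 2.1** (see [7, Theorem 5.8] and [4, Lemma 2.6]). *Let $h\colon X\to[0,\infty)$ be convex and $1$-smooth. Then, for all $x,z\in X$,*
$$h(z)\ge h(x)+\langle\nabla h(x),z-x\rangle+\tfrac12\|\nabla h(x)-\nabla h(z)\|^2\quad\text{and}\quad\|\nabla h(x)\|^2\le2h(x).$$
*In particular, $\sqrt h$ is $1$-Lipschitz.*

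**Fact 2.2** (see [3, Chapters 12 and 29]). *Let $\varphi\colon\mathbb R^d\to\mathbb R$ be convex.*

1. *The Moreau envelope $\operatorname{env}\varphi$ is convex and $1$-smooth, with the same infimum and minimizers as $\varphi$. Its gradient at $y$ is $y-y'$, where $y-y'\in\partial\varphi(y')$.*
2. *If $s<\varphi(y)$, then the projection of $(y,s)$ onto the epigraph of $\varphi$ is $(y',\varphi(y'))$, where $y-y'\in(\varphi(y')-s)\partial\varphi(y')$.*

**Definition 2.3.** The *fast-growing functions* (see [8, Section 5.2]) are given by $F_0(n):=n+1$ and $F_{r+1}(n):=F_r^{(n+1)}(n)$. For $r\ge1$ and $T>0$, set
$$\omega_r(T):=\min\{n\in\mathbb N: n\ge1,\ F_r(n)\ge\log_2T\}.$$

Each $F_r$ is strictly increasing, and $n<F_r(n)\le F_{r+1}(n)$. Also $F_1(n)=2n+1$ and $F_2(n)=2^{n+1}(n+1)-1$. Multiplying $T$ by a constant changes $\omega_r(T)$ by a bounded amount. For $r,n\ge1$ we have $F_{r+1}(n)\ge F_r(F_1^{(n)}(n))\ge F_r(2^n)$, and hence
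$$\omega_r(T)\ge2^{\omega_{r+1}(T)-1}.\tag{2}$$

**Fact 2.4** ([9]; see [8, Section 5.2]). *Every primitive recursive function $\mathbb N\to\mathbb N$ is eventually bounded by some $F_r$.*

Next we recall the lexicographic construction of long "bad sequences" for Dickson's lemma [8, Section 6]. The study of their lengths goes back at least to McAloon [10].

**Lemma 2.5.** *Let $r,J\in\mathbb N$. There are vectors $a_j\in\{0,\dots,j\}^r$, for $J\le j<F_r(J)$, such that whenever $j<l$, some coordinate $i$ satisfies $a_l[i]<a_j[i]$.*

*Proof.* For $r=0$ there is only one index. To pass from $r$ to $r+1$, split $[J,F_{r+1}(J))$ into the blocks $[F_r^{(s)}(J),F_r^{(s+1)}(J))$, where $s=0,\dots,J$. On block $s$, use the vectors given by the induction hypothesis and append the coordinate $J-s$. ∎

## 3 Main results

### 3.1 A convex function built from bad sequences

Along a gradient flow, multiplying the norm by a constant while $\|x\|^2$ grows at rate $\varepsilon$ uses up about $\varepsilon$ of the function value. Only a finite amount is available. Our idea is to use the same drop in value many times. The last coordinate escapes, while the logarithms of the other $d-1$ coordinates act as counters that follow Lemma 2.5.

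Fix $d\ge1$ and $\eta>0$. Put
$$\beta:=4d,\qquad E_\nu:=(\nu+1)^{-\eta},\qquad\varepsilon_\nu:=E_\nu-E_{\nu+1},\qquad J_\nu:=F_{d-1}^{(\nu)}(0)\qquad(\nu\in\mathbb N).$$
Then $(\varepsilon_\nu)$ is decreasing, $\eta(\nu+2)^{-1-\eta}\le\varepsilon_\nu\le1$, and $\varepsilon_\nu/E_\nu\to0$.

Define $\nu(j)$ by $J_{\nu(j)}\le j<J_{\nu(j)+1}$. Applying Lemma 2.5 with $r=d-1$ on each interval $[J_\nu,J_{\nu+1})$ gives a vector $a_j$ for every $j\in\mathbb N$. Set
$$p_j:=\big(\beta^{a_j[1]},\dots,\beta^{a_j[d-1]},\beta^j\big),\qquad\ell_j(y):=\frac1\beta\sum_{i=1}^d\frac{y[i]}{p_j[i]},$$
so that $1\le p_j[i]\le\beta^j$. Finally, define
$$\varphi_j:=E_{\nu(j)}-\varepsilon_{\nu(j)}\ell_j,\qquad\varphi:=\sup_{j\in\mathbb N}\varphi_j.$$

Each $\varphi_j$ is nonincreasing in every coordinate and $\frac14$-Lipschitz for the maximum norm, and $\varphi_j(0)\le1$. Thus $\varphi$ is finite and convex, $\varphi\le1$ on $\mathbb R^d_+$, and
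$$\text{every subgradient of }\varphi\text{ has nonpositive entries and }\ell^1\text{-norm at most }\tfrac14.\tag{3}$$
Since $\varepsilon_\nu/E_\nu\to0$, we have $\varphi>0$ everywhere. On the other hand, $\varphi(t,\dots,t)\to0$ as $t\to\infty$, because each $\varphi_j(t,\dots,t)$ is at most $E_{\nu(j)}$ and tends to $-\infty$. So $\varphi$ has no minimizer.

The *stage* of $y\in\mathbb R_+^d$ is the least $j\in\mathbb N$ with $y[d]<\beta^j$. A point $y$ of stage $j$ is *ready* if $y[i]\le2p_j[i]$ for all $i<d$. We consider three moves, each with a *duration* $\tau\in(0,1]$.

- A **push** replaces a ready point $y$ by $y+\tau(y'-y)$, where $y-y'\in\kappa\,\partial\varphi(y')$ for some $\kappa\in[\frac12,2]$.
- A **pull** selects $i<d$ with $y[i]>2p_j[i]$ and lowers $y[i]$ by an amount in $[\tau/2,\,y[i]/2]$.
- A **rest** leaves $y$ unchanged.

Let $(y_k)$ start at $y_0=0$ and proceed by such moves. Let $S_k$ be the total duration of the first $k$ moves, and let $\Pi_k$ be the total duration of the pushes among them. By (3), a push lowers no coordinate and raises the sum of the coordinates by at most $\tau/2$. All points lie in $\mathbb R^d_+$, so
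$$\text{the amounts removed by pulls among the first }k\text{ moves add up to at most }\Pi_k/2.\tag{4}$$

**Proposition 3.1.** *Suppose that $S_k\to\infty$ and that, for every $k$, the rests among the first $k$ moves have total duration at most $5\Pi_k$. Then there is $c=c(d,\eta)>0$ such that, for all large $k$,*
$$\|y_k\|^2\ge c\,S_k/\omega_d(S_k)^{1+\eta}.$$

*Proof.* By (4), the pulls have total duration at most $\Pi_k$, so $S_k\le7\Pi_k$. The last coordinate never decreases, and hence neither does the stage. Define
$$\Psi_j(y):=y[d]+\sum_{i<d}\min\{y[i],p_j[i]\}.$$
Pulls and rests at stage $j$ do not change $\Psi_j$. We claim that a push of duration $\tau$ at stage $j$ increases $\Psi_j$ by at least
$$\tau\varepsilon_\nu/(2\beta^{j+1}),\qquad\text{where }\nu:=\nu(j).\tag{5}$$

Let $y,y',\kappa$ be as in the definition of a push. By (3), we have $y\le y'\le3p_j$ coordinatewise. Hence $\ell_j(y')\le\frac34$ and $\varphi_j(y')\ge E_{\nu+1}+\varepsilon_\nu/4$. In contrast, $\varphi_l(y')\le E_{\nu+1}$ for all $l\ge J_{\nu+1}$. The $\varphi_l$ are uniformly Lipschitz, so $\varphi=\max_{l<J_{\nu+1}}\varphi_l$ near $y'$. It follows that $(y'-y)/\kappa$ is a convex combination of the nonnegative vectors $\varepsilon_{\nu(l)}\nabla\ell_l$, where $l<J_{\nu+1}$ and $\varphi_l(y')=\varphi(y')$.

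Let $A:=\{d\}\cup\{i<d:y'[i]\le p_j[i]\}$. For each such $l$, there is $i\in A$ with $p_l[i]\le\beta^j$:

- If $l\le j$, take $i=d$.
- If $j<l<J_{\nu+1}$, Lemma 2.5 gives $i<d$ with $p_l[i]\le p_j[i]/\beta$. From $\varphi_l(y')\ge\varphi_j(y')$ we get $\ell_l(y')\le\frac34$. Hence $y'[i]\le\beta p_l[i]\le p_j[i]$, and so $i\in A$.

As $\varepsilon_{\nu(l)}\ge\varepsilon_\nu$, we obtain $\sum_{i\in A}(y'[i]-y[i])\ge\kappa\varepsilon_\nu\beta^{-j-1}$. Increases of the coordinates in $A$ count fully in $\Psi_j$. This proves (5).

During stage $j$, including the push that ends it, we have $0\le\Psi_j\le d\beta^j+\frac12\le\beta^{j+1}/2$. So the pushes at stage $j$ have total duration at most $\beta^{2j+2}/\varepsilon_{\nu(j)}$. If $y_k$ has stage $j$, summing over the stages gives
$$S_k\le7\Pi_k\le14\beta^{2j+2}/\varepsilon_{\nu(j)}.$$
Thus $j\ge1$ for large $k$, and then $\beta^{j-1}\le y_k[d]\le S_k/2$. Consequently,
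$$\|y_k\|^2\ge\frac{\varepsilon_{\nu(j)}S_k}{14\beta^4}\qquad\text{and}\qquad j\le\log_2S_k.$$
Put $n:=\omega_d(S_k)$. Since $J_n\ge n$, we have $J_{2n+1}\ge F_{d-1}^{(n+1)}(n)=F_d(n)\ge j$. Therefore $\nu(j)\le2n+1$ and $\varepsilon_{\nu(j)}\ge\eta(5n)^{-1-\eta}$. ∎

### 3.2 Case (C1)

A *stepsize rule* for a given instance determines $\gamma_k$ from $B_0,\dots,B_k$. We call it *$\gamma$-admissible* if $0<\gamma_k\le\gamma$ and $T_k\to\infty$ in every run. By Fact 1.1, (DecSPS) is $\gamma_{-1}$-admissible whenever $\sum_k\lambda_k=\infty$.

**Theorem 3.2.** *Let $d\ge1$, $\eta>0$ and $\gamma>0$. There are $d$ nonnegative, convex, $(1/\gamma)$-smooth functions on $\mathbb R^d$ that satisfy (C1) with $b=1$, and a constant $c>0$, with the following property. Every $\gamma$-admissible rule has a run from $x_0=0$, with nonzero sampled gradients, such that*
$$\|x_k\|^2\ge\frac{c\,T_k}{\omega_d(T_k)^{1+\eta}}\quad\text{for all large }k.\tag{6}$$

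*Proof.* Set $f_i(x):=x[i]^2/(4\gamma)$ for $i<d$, and $f_d:=\gamma^{-1}\operatorname{env}\varphi$. By Fact 2.2, $f_d$ has no minimizer. Hence (C1) holds, and $\nabla f_d$ never vanishes.

Put $\tau_k:=\gamma_k/\gamma$. If $x_k$ is ready, select $f_d$. The resulting step is a push of duration $\tau_k$ with $\kappa=1$. Otherwise, let $j$ be the stage of $x_k$, and select $f_i$ with $i<d$ and $x_k[i]>2p_j[i]\ge2$. The step lowers $x_k[i]$ by $\tau_kx_k[i]/2$, so it is a pull. Now apply Proposition 3.1 with $S_k=T_k/\gamma$. ∎

### 3.3 Case (C3)

For $f_i=\frac12d_{C_i}^2$ and $b=1$, (SGD) is the relaxed projection method
$$x_{k+1}=(1-\gamma_k)x_k+\gamma_kP_{C_{i_k}}x_k.\tag{7}$$
The rule $\gamma_k\equiv1$ is $1$-admissible. So is (DecSPS) with lower bounds $0$, $\lambda_0\le2$ and $\sum_k\lambda_k=\infty$, on runs with nonzero sampled gradients, since then $\gamma_k=\lambda_k\min\{\frac12,\gamma_{-1}/\lambda_0\}$. We use only such runs. As in [5, Example 4.1], we move between an epigraph and a flat set below it.

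**Theorem 3.3.** *Let $d\ge1$ and $\eta>0$. There are $d+1$ closed convex sets in $\mathbb R^{d+1}$, all but one of them halfspaces, such that the functions $\frac12d_{C_i}^2$ satisfy (C3) and the following holds for some $c>0$. Every $1$-admissible rule has a run of (7) from $x_0=0$, with nonzero sampled gradients, that satisfies (6).*

*Proof.* Write points as $(y,s)\in\mathbb R^d\times\mathbb R$, and set
$$C_i:=\{y[i]\le s\}\quad(i<d),\qquad C_d:=\{s\ge1+\varphi(y)\},\qquad C_{d+1}:=\{s\le0\}.$$
Every $f_i$ has minimizers, and $\{0<f_{d+1}\le\frac12\}$ is an unbounded slab. So (C3) holds.

We select the sets as follows, keeping $y\in\mathbb R^d_+$ and $s\ge0$. Let $j$ be the stage of $y$.

- If $s>\frac12$, select $C_{d+1}$. This is a rest for $y$, and $s$ decreases by $\gamma_ks\ge\gamma_k/2$.
- If $s\le\frac12$ and $y[i]>2p_j[i]$ for some $i<d$, select $C_i$. Then $y[i]$ decreases by $\gamma_k(y[i]-s)/2$, which is a pull, and $s$ increases by the same amount.
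- If $s\le\frac12$ and $y$ is ready, select $C_d$. By Fact 2.2, the projection is $(y',1+\varphi(y'))$, where $y-y'\in\kappa\partial\varphi(y')$ and $\kappa=1+\varphi(y')-s\ge\frac12$. By (3), $y'\ge y\ge0$, so $\kappa\le2$. This is a push, and $s$ increases by $\gamma_k\kappa\le2\gamma_k$.

The current point never lies in the selected set. By (4), the increases of $s$ in the first $k$ steps add up to at most $\frac52\Pi_k$. Hence the rests have total duration at most $5\Pi_k$, and Proposition 3.1 applies. ∎

**Corollary 3.4.** *Let $F\colon\mathbb N\to\mathbb N$ be unbounded and primitive recursive, and put $F^{-1}(T):=\min\{n:F(n)\ge T\}$. If $d$ is large enough, then the runs in Theorems 3.2 and 3.3 satisfy*
$$\|x_k\|^2F^{-1}(T_k)/T_k\to\infty.$$

*Proof.* By Fact 2.4, there is $r\ge1$ with $F^{-1}(T)\ge\omega_r(T)$ for all large $T$. For $d>r$, combine (2) and (6). ∎

**Remark 3.5.** In either example we may add the function $\frac12\|\cdot\|^2=\frac12d_{\{0\}}^2$ and never select it. Thus the same growth is possible when the objective $f$ is strongly convex.

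### 3.4 Upper bounds

Fix $\gamma>0$ and $\theta\in(0,1)$. We now consider runs that satisfy
$$0<\gamma_k\le\gamma,\qquad\gamma_k\|\nabla f_{B_k}(x_k)\|^2\le\theta\Big(2\big(f_{B_k}(x_k)-\underline\mu_{B_k}\big)+\tfrac1L\|\nabla f_{B_k}(x_k)\|^2\Big).\tag{8}$$
Condition (1) implies (8) with $\theta=m/2$. By Fact 2.1, the condition $0<\gamma_k\le\gamma<2/L$ implies (8) with $\theta=\gamma L/2$.

**Theorem 3.6.** *Let $\dim X=d$, let $f_1,\dots,f_N$ be convex, $L$-smooth and bounded below, and fix $x_0\in X$.*

1. *For every $\varepsilon>0$, there is $A_\varepsilon$ such that every run satisfying (8) obeys $\|x_k\|^2\le\varepsilon T_k+A_\varepsilon$ for all $k$.*
2. *Every run satisfying (8) and $T_k\to\infty$ obeys*
$$\liminf_{k\to\infty}\frac{\|x_k\|^2\,\omega_{d+1}(T_k)}{T_k}<\infty.$$

We shall show that $\|x_k\|^2$ can grow at a definite rate only while the run keeps returning to certain cylinders $\{\|P_Vx\|\le q\}$. We then raise $\dim V$ one step at a time, until the cylinders are bounded. Induction on the dimension also underlies Meshulam's theorem [11]. The nested choice of scales in the proof of (2) follows the pattern of the strong regularity lemma [2].

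**Normalization.** Replace $f_B$ by $(f_B(x_0+\rho\,\cdot)-\underline\mu_B)/(L\rho^2)$, $x_k$ by $(x_k-x_0)/\rho$, and $\gamma_k$ by $L\gamma_k$, where $\rho$ is large. This preserves (SGD) and the form of (8), and it does not affect the conclusions. We may therefore assume that $x_0=0$, that $L=1$, and that the batch functions $h_1,\dots,h_n$ have lower bound $0$ and satisfy $h_i(0)\le1$.

Below, $C$ denotes positive constants that depend only on $d,n,\gamma,\theta$ and may change between occurrences. The constants $q_0,C_1,C_2$ have the same dependence but stay fixed.

Let $h_{i_k}$ be the function used at step $k$. Put
$$g_k:=\nabla h_{i_k}(x_k),\quad\alpha_k:=h_{i_k}(x_k),\quad\Delta_k:=h_{i_k}(0)-\alpha_k+\langle g_k,x_k\rangle\ge0,\quad c_k:=\gamma_k(1+\alpha_k+\Delta_k).$$
Fact 2.1 and convexity give
$$\gamma_k\|g_k\|\le\gamma_k\sqrt{2\alpha_k}\le c_k,\qquad\langle g_k,z\rangle\le h_{i_k}(z)+\Delta_k\quad(z\in X).\tag{9}$$
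A *segment* $[k,l]$ of a run has the points $x_k,\dots,x_l$ and the steps $k,\dots,l-1$. Its *cost* is $\sum_{k\le j<l}c_j$, and its *gain* is $\|x_l\|^2-\|x_k\|^2$. By (9), its diameter is at most its cost.

**Lemma 3.7.** *For all $k$ and all $z\in X$,*
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2+C\gamma_kh_{i_k}(z).\tag{10}$$
*The gain of step $k$ is at most $C\min\{1,c_k\}$. Both $\|x_k\|^2$ and the cost of $[0,k]$ are at most $CT_k$.*

*Proof.* Write $h:=h_{i_k}$ and $\Delta:=h(z)-\alpha_k-\langle g_k,z-x_k\rangle$. By Fact 2.1, $\|g_k\|\le\sqrt{2\Delta}+\sqrt{2h(z)}$. Since $2\theta<1+\theta$, Young's inequality yields $\theta\|g_k\|^2\le(1+\theta)\Delta+Ch(z)$. Using (8), we get
$$\begin{aligned}\|x_{k+1}-z\|^2-\|x_k-z\|^2&=\gamma_k\big(2h(z)-2\alpha_k-2\Delta+\gamma_k\|g_k\|^2\big)\\&\le\gamma_k\big(Ch(z)-(1-\theta)(\alpha_k+\Delta)\big).\end{aligned}$$
This proves (10). For $z=0$, it bounds the gain of step $k$ by $C\gamma_k-(1-\theta)c_k$. The other assertions follow from $\gamma_k\le\min\{\gamma,c_k\}$ and summation. ∎

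Let $q_0\ge4$ be a sufficiently large constant. In particular, every step has gain at most $q_0/2$.

**Lemma 3.8.** *For every $p\ge q_0$ and every index $k$ of a run, there is $\sigma\in[p,p^C]$ such that $\|x_l-x_k\|\le\sigma/p$ whenever $[k,l]$ has cost at most $\sigma$.*

*Proof.* Among the $n+1$ numbers $s=p^{6^a}$, $a=0,\dots,n$, choose one for which $(s,s^6]$ contains none of the $n$ numbers $\sqrt{h_i(x_k)}$. Put $\sigma:=s^5$.

Let $j$ be a step of $[k,l]$. Either $h_{i_j}(x_k)\le s^2$, or $\sqrt{h_{i_j}(x_k)}>s^6\ge2\|x_j-x_k\|$. In the second case, $h_{i_j}(x_k)\le4\alpha_j$ by Fact 2.1. In both cases, $\gamma_jh_{i_j}(x_k)\le s^2c_j$. Summing (10) with $z=x_k$ gives $\|x_l-x_k\|^2\le Cs^7\le s^8\le(\sigma/p)^2$. ∎

Let $\mathbb B_R$ be the closed ball of radius $R$ about $0$, with $\mathbb B_\infty:=X$. For a finite family $\mathcal V$ of subspaces, put
$$Z(\mathcal V,q):=\bigcup_{V\in\mathcal V}\{x:\|P_Vx\|\le q\}.$$

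**Definition 3.9.** Let $q\ge q_0$ and $\delta\ge0$. Property $H(\mathcal V,q,R,\delta)$ holds if, in every run satisfying (8), every segment with all its points in $\mathbb B_R\setminus Z(\mathcal V,q)$ satisfies $\text{gain}\le\delta\cdot\text{cost}+q$.

This property survives a decrease of $R$. It holds vacuously for $\mathcal V=\{\{0\}\}$. Call a segment in $\mathbb B_R$ an *excursion* if none of its points, except possibly its endpoints, lies in $Z(\mathcal V,q)$. By treating the first and last steps separately, we see that $H(\mathcal V,q,R,\delta)$ implies
$$\text{gain}\le\delta\cdot\text{cost}+2q\quad\text{for every excursion}.\tag{11}$$

For a subspace $V\ne X$, a point $u\in V$, a set $I\subseteq\{1,\dots,n\}$ and $\rho\in(0,\infty]$, define
$$\begin{aligned}v_{i,V}(u,\rho)&:=\inf\{h_i(u+y):y\in V^\perp\cap\mathbb B_\rho\},\\K_{I,V}&:=\{z:\|P_Vz\|\le1\text{ and }h_i(z)\le2\text{ for all }i\in I\},\\w_{I,V}(\rho)&:=\min_{e\in V^\perp,\ \|e\|=1}\ \sup_{z\in K_{I,V}\cap\mathbb B_\rho}|\langle e,z\rangle|.\end{aligned}$$
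The minimum is attained, by lower semicontinuity. As functions of $\rho$, $v_{i,V}$ is nonincreasing and $w_{I,V}$ is nondecreasing. By Fact 2.1, $\sqrt{v_{i,V}(\cdot,\rho)}$ is $1$-Lipschitz, and $K_{I,V}$ is a neighbourhood of $0$.

**Proposition 3.10.** *There is an integer constant $C_1\ge1$ with the following property. Let $\varepsilon\in(0,1)$, $q\ge q_0/\varepsilon$ and $q^4\le t\le p\le R\le\infty$, with $p$ finite. Let $\mathcal V$ be a finite family of subspaces of dimension $r<d$ for which $H(\mathcal V,q,R,\delta)$ holds. Suppose that, for all $V,V'\in\mathcal V$, all $i$ and all $I$:*

- **(R1)** *$v_{i,V}(u,t)\le v_{i,V}(u,R)+\varepsilon$ for all $u\in V\cap\mathbb B_{q^5}$;*
- **(R2)** *$\|P_V-P_{V'}\|\ge1/p$ or $\|P_V-P_{V'}\|\le1/R$;*
- **(R3)** *$w_{I,V}(p)>t^2$ or $w_{I,V}(R)\le t^2$.*

*Then $H(\mathcal V',p^{C_1},R,\delta+5\varepsilon)$ holds for some family $\mathcal V'$ of at most $|\mathcal V|^2+2^n|\mathcal V|$ subspaces of dimension $r+1$.*

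*Proof.* **Step 1: the new family.** Suppose that $\|P_V-P_{V'}\|\ge1/p$. This norm equals $\max\{\|P_{V^\perp}P_{V'}\|,\|P_{V'^\perp}P_V\|\}$. So, after exchanging $V$ and $V'$ if necessary, there is a unit vector $v'\in V'$ with $\|P_{V^\perp}v'\|\ge1/p$. The unit vector $e$ in the direction of $P_{V^\perp}v'$ satisfies
$$|\langle e,x\rangle|\le p\big(\|P_Vx\|+\|P_{V'}x\|\big)\qquad(x\in X).\tag{12}$$
For each such pair, put $V+\mathbb Re$ into $\mathcal V'$. For each $(I,V)$ with $w_{I,V}(R)\le t^2$, also put $V+\mathbb Re$ into $\mathcal V'$, where now $e$ attains the minimum defining $w_{I,V}(R)$.

Write $Z:=Z(\mathcal V,q)$ and $Z':=Z(\mathcal V',p^{C_1})$. We take $C_1$ so large that $p^{C_1}\ge q_0\sigma+2\sigma+4p^2\sigma^2$ for every $\sigma$ allowed by Lemma 3.8.

**Step 2: reduction to one window.** We shall prove the following claim.

*If $W=[k,l]$ lies in $\mathbb B_R\setminus Z'$ and has cost at most $\sigma$, where $\sigma$ is given by Lemma 3.8 for $p$ and $k$, then the gain of $W$ is at most $(\delta+4\varepsilon)\sigma$.*

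Assume the claim, and consider any segment in $\mathbb B_R\setminus Z'$. From its first index, take the longest such $W$ inside it. If $W$ does not reach the end, append one step. The resulting block has cost greater than $\sigma$ and gain at most $(\delta+5\varepsilon)\sigma$. Repeat from the end of this block. The final window has gain at most $C\sigma\le p^{C_1}$, by Lemma 3.7. Summing gives the proposition.

We turn to the claim. Note that $\varepsilon\sigma\ge\varepsilon q^4\ge q^3$. If $W$ avoids $Z$, the claim follows from $H(\mathcal V,q,R,\delta)$. Otherwise, fix $V\in\mathcal V$ such that $\|P_Vx\|\le q$ at some point of $W$. Then $\|P_Vx\|\le2\sigma$ throughout $W$. Put $Q:=P_{V^\perp}$.

**Step 3: one subspace suffices.** Suppose that $\|P_{V'}x\|\le q$ at some point of $W$, where $V'\in\mathcal V$. Then $\|P_{V'}x\|\le2\sigma$ throughout $W$. If $\|P_V-P_{V'}\|\ge1/p$, then (12) would place $W$ in $Z'$. So the second alternative of (R2) holds. Hence
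$$\|P_Vx\|\le q+1\quad\text{at every point of }W\text{ that lies in }Z.\tag{13}$$

**Step 4: the gradients are almost in $V$.** Let $I:=\{i:h_i(x_k)\le4\sigma^2\}$. By convexity, $x_k/(4\sigma^2)\in K_{I,V}\cap\mathbb B_R$. If $w_{I,V}(R)\le t^2$, the corresponding vector $e$ would satisfy $|\langle e,x_k\rangle|\le4\sigma^2t^2$, and so $x_k\in Z'$. Therefore (R3) gives $w_{I,V}(p)>t^2$.

Let $z\in K:=K_{I,V}\cap\mathbb B_p$, and let $j$ be a step of $W$.

- If $i_j\in I$, then $\langle g_j,z\rangle\le2+\Delta_j$ by (9).
- If $i_j\notin I$, then $\sqrt{\alpha_j}\ge2\sigma-\sigma\ge p$, so $\langle g_j,z\rangle\le p\sqrt{2\alpha_j}\le2\alpha_j$.

In both cases, $\gamma_j\langle g_j,z\rangle\le2c_j$. Moreover, Lemma 3.8 gives $|\sum_j\gamma_j\langle g_j,z\rangle|=|\langle x_k-x_l,z\rangle|\le\sigma$. Since $|a|=2\max\{a,0\}-a$, we get $\sum_j\gamma_j|\langle g_j,z\rangle|\le5\sigma$.

Choose $z_1,\dots,z_d\in K$ with the largest absolute determinant. By Cramer's rule, every point of $K$ is a linear combination of them with coefficients in $[-1,1]$. Hence
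$$\sum_j\gamma_j\max_{z\in K}|\langle g_j,z\rangle|\le5d\sigma.$$
Since $w_{I,V}(p)>t^2$ and $\|P_Vz\|\le1$ on $K$, the maximum is at least $t^2\|Qg_j\|-\|g_j\|$. With (9), we conclude that
$$\sum_j\gamma_j\|Qg_j\|\le(5d+1)\sigma/t^2.\tag{14}$$

**Step 5: adding up the gain.** Cut $W$ into excursions at its visits to $Z$. The parts before the first visit and after the last visit are controlled by (11). Between these two visits, $\|P_Vx\|^2$ increases by at most $(q+1)^2$ in total, by (13). It remains to bound the increase of $\|Qx\|^2$ on an excursion between consecutive visits.

If the excursion has cost at least $q^4$, then (11) and (13) bound this increase by
$$\delta\cdot\text{cost}+2q+(q+1)^2\le(\delta+\varepsilon)\cdot\text{cost}.$$

Suppose instead that its cost is less than $q^4$, and let $j$ be one of its steps. Then $u:=P_Vx_j$ satisfies $\|u\|\le q+1+q^4\le q^5$. By (R1), there is $y\in V^\perp\cap\mathbb B_t$ with $h_{i_j}(u+y)\le\alpha_j+\varepsilon$. Convexity gives $\langle g_j,y-Qx_j\rangle\le\varepsilon$. Also, $\gamma_j\|Qg_j\|\le c_j\le t$. Therefore
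$$\|Qx_{j+1}\|^2-\|Qx_j\|^2=-2\gamma_j\langle g_j,Qx_j\rangle+\gamma_j^2\|Qg_j\|^2\le2\varepsilon c_j+3t\gamma_j\|Qg_j\|.$$

Adding all contributions and using (14), we find that the gain of $W$ is at most
$$(\delta+2\varepsilon)\sigma+4q+(q+1)^2+3(5d+1)\sigma/t\le(\delta+4\varepsilon)\sigma.$$
This proves the claim. ∎

*Proof of Theorem 3.6.* Suppose that $H(\mathcal V,q,R,5d\varepsilon)$ holds with $\mathcal V\subseteq\{X\}$, and that $x_0,\dots,x_k\in\mathbb B_R$. Apply (11) from the last visit to $\mathbb B_q$ up to index $k$. With Lemma 3.7, this gives
$$\|x_k\|^2\le q^2+2q+C\varepsilon T_k.\tag{15}$$

**(1)** Take $R=\infty$. For any $\mathcal V$ and $q$, we can choose $t$ and $p$ so that (R1)–(R3) hold. Indeed, (R1) holds for large $t$, by Dini's theorem. Fix such a $t$. Condition (R2) holds for large $p$, because $\mathcal V$ is finite. If $w_{I,V}(\infty)>t^2$, then the compact sets
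$$\{e\in V^\perp:\|e\|=1,\ |\langle e,z\rangle|\le t^2\text{ for all }z\in K_{I,V}\cap\mathbb B_p\}$$
decrease with $p$ and have empty intersection. One of them is therefore empty, so (R3) also holds for large $p$.

Start from $H(\{\{0\}\},q_0/\varepsilon,\infty,0)$, and apply Proposition 3.10 $d$ times. We obtain (15) with a number $q$ that does not depend on the run. Since $\varepsilon\in(0,1)$ is arbitrary, (1) follows.

**(2)** Let $j_*$ be a large integer, so that $2^{j_*}\ge q_0j_*$, and put $\varepsilon:=1/j_*$. Define $M_0:=1$ and $M_{r+1}:=M_r^2+2^nM_r$. Write $H_r(j,J)$ for the statement that $H(\mathcal V,2^j,2^J,5r\varepsilon)$ holds for some family $\mathcal V$ of at most $M_r$ subspaces of dimension $r$.

Set $\Phi_d(j):=4j$. For $r=d-1,\dots,0$, define
$$G_r(j):=\Phi_{r+1}(C_1j),\qquad\Phi_r(j):=G_r^{(N_r(j)(M_{r+1}+1))}(4j).$$
Here $N_0(j):=nj_*+1$, and $N_r(j):=2^{C_2j}$ for $r\ge1$, with an integer constant $C_2$ chosen below.

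*Claim. If $r<d$, $j\ge j_*$ and $H_r(j,\Phi_r(j))$ holds, then $H_{r+1}(j',\Phi_{r+1}(j'))$ holds for some $j'\ge j$ with $\Phi_{r+1}(j')\le\Phi_r(j)$.*

Put $q:=2^j$, $M:=M_{r+1}+1$ and $\rho_l:=2^{G_r^{(l)}(4j)}$. These radii increase from $\rho_0=q^4$. We first find $a<N_r(j)$ such that (R1) holds with $(t,R)=(\rho_{aM},\rho_{(a+1)M})$.

If $r=0$, then (R1) concerns $n$ nonincreasing functions of $\rho$ with values in $[0,1]$. It therefore fails for at most $nj_*$ values of $a$.

If $r\ge1$, then on $V\cap\mathbb B_{q^5}$ the function $v_{i,V}(\cdot,\rho)$ takes values in $[0,4q^{10}]$ and is $4q^5$-Lipschitz. Choose an $\varepsilon/(16q^5)$-net of this ball with at most $(Cq^6)^d$ points. Each failure of (R1) produces a drop of more than $\varepsilon/2$ for some $i$, some $V$ and some net point. Each such triple allows at most $8q^{11}$ drops. So there are fewer than $q^{C_2}$ failures, for a suitable $C_2$.

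Fix such an $a$, and let $t:=\rho_{aM}$. Consider the $M$ pairs $(p,R)=(\rho_l,\rho_{l+1})$ with $aM\le l<(a+1)M$. By monotonicity, (R1) holds for all of them. Each pair $(V,V')$ violates (R2) for at most one $l$, and each pair $(I,V)$ violates (R3) for at most one $l$. As $M>M_{r+1}$, some $l$ satisfies all three conditions. Proposition 3.10 now gives the claim with $j':=C_1G_r^{(l)}(4j)$, because $\log_2\rho_{l+1}=\Phi_{r+1}(j')$.

The statement $H_0(j_*,\Phi_0(j_*))$ holds vacuously. Applying the claim $d$ times yields $H_d(j,4j)$ for some $j\ge j_*$ with $4j\le\Phi_0(j_*)$.

Next we estimate $\Phi_0$. We show by downward induction that $\Phi_r\le F_{d-r+1}^{(C)}$ on the positive integers, for $1\le r\le d$. This is clear for $r=d$. If it holds for $r+1$, then $G_r\le F_{d-r}^{(C)}$, since $F_{d-r}(i)\ge2i$. If also $r\ge1$, then with $y:=2^{Ci}$ we get
$$\Phi_r(i)\le F_{d-r}^{(y+1)}(y)=F_{d-r+1}(y)\le F_{d-r+1}^{(C)}(i).$$
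The last inequality holds because $y$ is bounded by a fixed iterate of $F_2$ at $i$. This completes the induction. For $r=0$, the number of iterations is only $O(j_*)$, so
$$\Phi_0(j_*)\le F_d^{(Cj_*)}(4j_*)\le F_{d+1}(Cj_*).$$

Finally, let $q:=2^j$, and let $k$ be the first index with $T_k\ge q^3$. Then $T_k\le q^3+\gamma\le q^4$, and $x_0,\dots,x_k\in\mathbb B_{q^4}$ by Lemma 3.7. Hence (15) gives $\|x_k\|^2\le CT_k/j_*$. Also $\log_2T_k\le4j\le F_{d+1}(Cj_*)$, so $\omega_{d+1}(T_k)\le Cj_*$. Thus
$$\|x_k\|^2\,\omega_{d+1}(T_k)\le CT_k.$$
Since $k\to\infty$ as $j_*\to\infty$, this proves (2). ∎

**Corollary 3.11.** *Fix finitely many nonempty closed convex sets in a Euclidean space, a starting point, and $\gamma<2$. Then the orbits of (7) with $0<\gamma_k\le\gamma$ satisfy $\|x_k\|=o(\sqrt k)$, uniformly over the order of the sets and the relaxation parameters.*

*Proof.* Apply Theorem 3.6(1) with $L=1$, and use $T_k\le2k$. ∎

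### 3.5 Limits of these results

**Remark 3.12 (the dimension matters).** By (2), the runs of Theorem 3.2 in dimension $d+2$ satisfy $\|x_k\|^2\omega_{d+1}(T_k)/T_k\to\infty$. They also satisfy (8), since $\gamma_k\le1/L$. By Theorem 3.6(2), no run satisfying (8) and $T_k\to\infty$ grows this fast in dimension $d$, however many functions are used.

**Remark 3.13 (finiteness is needed).** In the plane, let $e_k$ be a unit vector orthogonal to $x_k$, and project $x_k$ onto $\{x:\langle e_k,x\rangle\ge1\}$. All these halfplanes have distance $1$ from the origin. The orbit is the classical spiral of Theodorus, with $\|x_k\|^2=\|x_0\|^2+k$.

**Remark 3.14 (the lower limit is needed).** Let $\omega$ be any function tending to infinity. Choose $R_\nu\ge2$ such that $\omega(T)\ge4^\nu$ for $T\ge R_\nu/2$. On $\mathbb R$, run gradient descent with stepsize $1$ from $0$ on the Moreau envelope of $\sum_{\nu\ge0}2^{-\nu}\max\{1-x/R_\nu,0\}$. Each step moves to the right by at most $1$, and by at least $2^{-\nu}/R_\nu$ while $x_k<R_\nu/2$. So the first $k$ with $x_k\ge R_\nu/2$ satisfies $R_\nu/2\le k\le2^\nu R_\nu^2$, and hence $x_k^2\,\omega(k)/k\ge2^{\nu-2}$. Thus no universal rate holds along the whole sequence.

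Our bounds do not quite meet. In dimension $d$, the example involves $\omega_d$ and the upper bound involves $\omega_{d+1}$. For projections, the example uses one further dimension. We do not know the exact level in general.
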